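\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{Correlation Clustering with Few Positive Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Correlation clustering groups objects according to positive and negative weights on pairs. It is solvable in polynomial time when the weight matrix is positive semidefinite of fixed rank, and NP-hard for matrices of rank one with a negative eigenvalue. We show that on graphs with bounded weights, only the number of positive eigenvalues needs to be small. For all fixed $p$ and $W$, an optimal clustering can be found in polynomial time if the weights are integers in $[-W,W]$ and the adjacency matrix has at most $p$ positive eigenvalues. The rank, the number of negative eigenvalues and the number of clusters are unrestricted. The same holds for the classical unweighted problem, cluster editing, when the graph of similar pairs has at most $p$ positive eigenvalues. To prove this we determine the structure of such graphs. Both problems are W[1]-hard in $p$. When the rank and the weights are bounded, we give a fixed-parameter algorithm.
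\end{abstract}

\section{Introduction}
In correlation clustering, each pair of objects has a weight that is positive if the objects are similar and negative if they are dissimilar. The task is to find a partition, into any number of clusters, that respects as much of this weight as possible. The problem is NP-hard even in its original form, also called cluster editing, in which every weight is $\pm1$~\cite{BBC}.

Veldt, Wirth, and Gleich~\cite{VWG} studied which spectral properties of the weight matrix make an exact solution possible. For a positive semidefinite matrix of rank $d$, they proved that $d+1$ clusters suffice and obtained an $O(n^{d^2})$ algorithm. They also proved NP-hardness for matrices $-vv^T$. These results suggest that an exact algorithm needs both low rank and the absence of negative eigenvalues. That requirement is severe: the adjacency matrix of a graph has trace zero, so it has a negative eigenvalue whenever there is an edge.

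The hard matrices $-vv^T$, however, have large entries. We show that for graphs with bounded weights, neither requirement is necessary.

\textbf{Contributions}:
Our main result is that, for fixed $p$ and $W$, correlation clustering can be solved exactly in polynomial time in each of the following cases.
\begin{enumerate}
\item The weight matrix has integer entries in $[-W,W]$, a zero or nonnegative diagonal, and at most $p$ positive eigenvalues (Theorem~\ref{thm:weighted}).
\item Every weight is $\pm1$, and the graph of positive pairs has at most $p$ positive eigenvalues (Theorem~\ref{thm:unweighted}).
\end{enumerate}
The first case rests on a bound on the number of clusters that is independent of the rank. The second rests on a structure theorem for graphs with few positive eigenvalues, which also gives an exact algorithm for modularity. For any symmetric matrix of rank $d$ with integer entries in $[-W,W]$, we obtain running time $f(d,W)\,n^2$. In particular, cluster editing is fixed-parameter tractable in neighborhood diversity. Finally, we show that no hypothesis in the first case can be dropped unless $\mathrm{P}=\mathrm{NP}$, and that in both cases the exponent must depend on $p$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

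\section{Problem Statement}
Let $A$ be a symmetric $n\times n$ matrix of weights. For $x,y\in\R^n$ put $\ip{x}{y}=x^TAy$ and $Q(x)=\ip xx$. We identify a node with its standard basis vector, write $\one_C$ for the indicator vector of a set, and write $J$ for the all-ones matrix. The \emph{value} of a clustering is
\begin{equation}\label{eq:value}
\sum_{C}Q(\one_C)=\operatorname{tr}A+2\sum_{\substack{u<v\\ u,v\text{ together}}}A_{uv}.
\end{equation}
Maximizing it is equivalent to maximizing agreements and to minimizing disagreements. The diagonal does not affect which clusterings are optimal.

The number of positive eigenvalues of $A$ is the largest dimension of a subspace on which $Q$ is positive definite. It can be small when the rank is large. For example, give each node $u$ one of $p$ types $\tau(u)$ and a set $F_u$ of features, and let $A_{uv}=K_{\tau(u)\tau(v)}-|F_u\cap F_v|$ for a symmetric $p\times p$ matrix $K$. Whatever the sets are, $A$ has at most $p$ positive eigenvalues. Throughout, $p,W\ge1$ are integers.

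Moving a vector $z$ from a cluster with vector $x$ to one with vector $y$ changes the value by
\begin{equation}\label{eq:move}
2\ip{z}{y-x}+2Q(z).
\end{equation}
Call vectors $z,z'$ \emph{twins} if $Az=Az'$. If twins lie in different clusters, then the changes from moving either one to the cluster of the other add up to $4Q(z)$. This gives the \emph{twin rule}: in an optimal clustering, subsets of two different clusters cannot have twin indicator vectors with $Q>0$.

In particular, two nodes joined by a positive weight, and having equal weights to every other node, are together in every optimal clustering. To see this, set their diagonal entries equal to the weight between them.

\section{Theoretical Results}
Short integer vectors can be tested for being twins on a bounded set of nodes, provided that $Q$ is nonnegative on their difference. We use this fact three times.

\begin{lemma}\label{lem:test}
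Suppose $A$ has at most $p$ positive eigenvalues, and let $c$ be a positive integer. There is a set $T$ of at most $(c+1)p$ nodes such that every $z\in\Z^n$ with
\[
\norm z_1\le c,\qquad (Az)_T=0,\qquad Q(z)\ge0
\]
satisfies $Az=0$. For fixed $c$, it can be found in polynomial time.
\end{lemma}

\begin{proof}
We maintain $T$ and a space $U$ of vectors supported on $T$ on which $Q$ is positive definite. Initially $T=\emptyset$ and $U=\{0\}$. Orthogonality refers to $\ip\cdot\cdot$.

Suppose $z$ violates the statement. Then $z$ is orthogonal to $U$, and $\ip zv\ne0$ for some node $v$. Subtract from $v$ its projection onto $U$ to obtain $v'$. Since
\[
Q(v'+\lambda z)=Q(v')+2\lambda\ip zv+\lambda^2Q(z),
\]
this quantity is positive for some $\lambda$. The vector $v'+\lambda z$ is orthogonal to $U$, so adding it to $U$ increases the dimension and keeps $Q$ positive definite. Add $v$ and the support of $z$ to $T$. This happens at most $p$ times, and each search for $z$ has $n^{O(c)}$ candidates.
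\end{proof}

\subsection{Graphs with Bounded Weights}
In an optimal clustering, different clusters have nonpositive inner product. When $A$ is positive semidefinite, this alone leads to the bound of $d+1$ clusters~\cite{VWG}. In an indefinite space, arbitrarily many vectors can have pairwise negative products. We show instead that among many clusters, two contain twins that can be moved without loss.

\begin{theorem}\label{thm:few}
There is a computable function $k(p,W)$ with the following property. If $A$ has integer entries in $[-W,W]$, a nonnegative diagonal, and at most $p$ positive eigenvalues, then some optimal clustering has at most $k(p,W)$ clusters.
\end{theorem}

\begin{proof}
We choose an optimal clustering, represent each cluster by a short integer vector, and find two representatives that are twins. The constants are
\[
t=(2W+1)^{3p},\qquad q=20tW,\qquad N=q^t,\qquad \delta=\frac1{2Nq}.
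\]

\paragraph{Step 1: Choosing the clustering}
A \emph{fractional clustering} is a list of vectors $x_j\ge0$ with sum $\one$. Its value is $\sum_jQ(x_j)$. Sending each node $v$ independently to cluster $j$ with probability $x_{jv}$ gives expected value
\begin{equation}\label{eq:round}
\sum_jQ(x_j)+\sum_vA_{vv}\Bigl(1-\sum_jx_{jv}^2\Bigr)\ge\sum_jQ(x_j).
\end{equation}
Thus, for any matrix with a nonnegative diagonal, no fractional clustering beats an optimal clustering.

Let $C_1,\dots,C_m$ be the nonempty clusters of an optimal clustering for $A'=A+J/(2n^2)$. Values for $A$ are integers, and the added term contributes between $0$ and $1/2$. So this clustering is also optimal for $A$. Put $s_j=\one_{C_j}/|C_j|$. We have three facts.
\begin{enumerate}
\item[(a)] $\ip{s_j}{s_l}\le0$ for $j\ne l$.
\item[(b)] $\ip v{s_j}\ge0$ for $v\in C_j$, and hence $Q(s_j)\ge0$. Moreover, $Q(y)\le Q(s_j)$ for every restriction $y$ of $s_j$ to a subset of $C_j$.
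\item[(c)] There are no nonzero twins $z,z'\ge0$, supported in different clusters, with $\norm z_1=\norm{z'}_1$ and $Q(z)\ge0$.
\end{enumerate}
Fact (a) holds because merging does not help. Splitting does not help either, so $\ip y{s_j-y}\ge0$. For a single node this gives $\ip v{s_j}\ge A_{vv}/|C_j|\ge0$. It follows that $Q(y)\le\ip y{s_j}\le Q(s_j)$, which proves (b).

For (c), such vectors would also be twins for $A'$, with $z^TA'z>0$. For small $\epsilon>0$, moving $\epsilon z$ or $\epsilon z'$ to the other cluster gives a fractional clustering. By \eqref{eq:move}, the two changes in value for $A'$ add up to $4\epsilon^2z^TA'z>0$, a contradiction.

\paragraph{Step 2: Representing each cluster}
Apply Lemma~\ref{lem:test} with $c=2$, and let the \emph{type} of a node $v$ be $(Av)_T$. There are at most $t$ types. If $u,v$ have the same type and are not twins, then $Q(u-v)<0$. Hence $2A_{uv}>A_{uu}+A_{vv}\ge0$, and $A_{uv}\ge1$. If they are twins, then $A_{uv}=A_{uu}\ge0$.

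Fix $j$, and let $\pi_\tau$ be the fraction of $C_j$ that has type $\tau$. For each type present, choose a largest class of twins of that type in $C_j$. Let $u_\tau$ be a node in it, and let $\mu_\tau$ be its fraction of $C_j$. By Dirichlet's simultaneous approximation theorem, there are integers $1\le N_j\le N$ and $h_\tau$ with $|N_j\pi_\tau-h_\tau|<1/q$ for all these types. Define
\[
z_j=\sum_\tau h_\tau u_\tau,\qquad r_j=z_j-N_js_j.
\]
Then $z_j$ is a nonnegative integer vector supported in $C_j$. Since $t/q<1$, we have $\norm{z_j}_1=N_j$. We claim that
\begin{equation}\label{eq:sparse}
\text{if $Q(s_j)\le\delta^2$, then $r_j$ has a twin of $\ell_1$ norm at most $\frac1{10W}$.}
\end{equation}
Let $y$ be the restriction of $s_j$ to type $\tau$. By (b) and the bounds on weights within a type,
\[
\delta^2\ge Q(y)\ge\pi_\tau(\pi_\tau-\mu_\tau)\ge(\pi_\tau-\mu_\tau)^2.
\]
So $s_j$ has a twin within $\ell_1$ distance $2t\delta$ of $\sum_\tau\pi_\tau u_\tau$. Therefore $r_j$ has a twin of norm at most $2Nt\delta+t/q=1/(10W)$, as claimed.

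\paragraph{Step 3: Finding two similar clusters}
Let $\Gamma$ be the matrix of products $\ip\cdot\cdot$ of the $2m$ vectors $s_j$ and $z_j/N_j$. These vectors have $\ell_1$ norm one, so the entries of $\Gamma$ lie in $[-W,W]$. It has at most $p$ positive eigenvalues, each at most $2mW$. Its spectral decomposition assigns to each of the $2m$ vectors $x$ two Euclidean vectors $a(x)\in\R^p$ and $b(x)$, with
\[
\ip xy=a(x)\cdot a(y)-b(x)\cdot b(y),\qquad \sum_x\norm{a(x)}^2\le2mpW.
\]
Extend $a$ and $b$ to formal linear combinations of these vectors.

For at least $m/2$ indices $j$, the point $(a(s_j),a(z_j/N_j))$ lies in the ball of radius $2\sqrt{pW}$ in $\R^{2p}$. Divide this ball by a grid into pieces of diameter at most $\delta$. Let $T'$ be the set from Lemma~\ref{lem:test} for $c=2N$. Label each of these indices with its piece, the number $N_j$, and the vector $(Az_j)_{T'}$.

The last vector has at most $(2N+1)p$ entries, all integers in $[-NW,NW]$. Thus the number of labels is bounded by a computable function of $p$ and $W$. Let $k(p,W)$ be twice this bound. If $m>k(p,W)$, two indices $j\ne l$ have the same label.

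\paragraph{Step 4: Showing that their representatives are twins}
By (a) and (b),
\[
0\le Q(s_j)+Q(s_l)\le Q(s_j-s_l)\le\delta^2-\norm{b(s_j-s_l)}^2.
\]
Hence $\norm{b(s_j-s_l)}\le\delta$, and \eqref{eq:sparse} applies to both clusters. It gives $|Q(r_j)|\le1/100$ and $|Q(r_j-r_l)|\le4/100$. Since $\ip{z_j}{s_j}\ge0$,
\[
Q(z_j)=Q(r_j)+2N_j\ip{z_j}{s_j}-N_j^2Q(s_j)\ge-\tfrac1{100}-N^2\delta^2>-1.
\]
Next, $\norm{a(r_j-r_l)}\le2N\delta\le1/20$, so
\[
\norm{b(r_j-r_l)}^2=\norm{a(r_j-r_l)}^2-Q(r_j-r_l)\le\tfrac1{16}.
\]
Thus $\norm{b(z_j-z_l)}\le N\delta+1/4<1$, which implies $Q(z_j-z_l)>-1$.

Both $Q(z_j)$ and $Q(z_j-z_l)$ are integers, so both are nonnegative. The vector $A(z_j-z_l)$ vanishes on $T'$, and Lemma~\ref{lem:test} shows that $z_j$ and $z_l$ are twins. This contradicts (c).
\end{proof}

\subsection{Complete Unweighted Graphs}
Let $M$ be the $0/1$ adjacency matrix of the graph of similar pairs. The weights are the off-diagonal entries of $A=2M-J$. If the weight matrix has $p$ positive eigenvalues for some choice of diagonal entries that are at least $-1$, then $M$ has at most $p+1$. We therefore place our assumption on $M$.

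The number of clusters can now be unbounded. For example, take $K_{m,m}$, which has one positive eigenvalue, and add $m$ nodes to one side, joined to the whole other side. A cluster with $a$ and $b$ nodes on the two sides has value $-(a-b)^2$, so every optimal clustering has at least $m$ clusters. We need a description of the graphs themselves.

\begin{theorem}\label{thm:structure}
There is a computable function $t(p)$ with the following property. If the adjacency matrix $M$ of a graph has at most $p$ positive eigenvalues, then its nodes can be assigned at most $t(p)$ types, and can be partitioned into blocks, so that for all nodes $u,v$,
\begin{equation}\label{eq:structure}
M_{uv}=H_{\tau(u)\tau(v)}-s_{\tau(u)}s_{\tau(v)}\,[u,v\text{ lie in the same block}].
\end{equation}
Here $H$ is a symmetric $0/1$ matrix, and each type $\tau$ has a sign $s_\tau\in\{-1,0,1\}$. The representation can be found in polynomial time. Conversely, a matrix of this form with $t$ types has at most $t$ positive eigenvalues.
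\end{theorem}

\begin{proof}
For the converse, the first term has rank at most $t$, and the subtracted term is positive semidefinite.

For the main statement, let $Q$ refer to $M$. Twins can receive the same type and block, so assume that no two nodes are twins. Apply Lemma~\ref{lem:test} with $c=24$, and divide the nodes into \emph{classes} according to their neighbors in $T$. Distinct nodes $u,v$ in one class have $Q(u-v)<0$, so each class is a clique. Also,
\begin{equation}\label{eq:balanced}
Q(z)\le0\quad\text{if $z\in\Z^n$, $\norm z_1\le24$, and $z$ sums to zero on each class.}
\end{equation}

\paragraph{Step 1: Comparing two nodes of one class}
Let $u,u'$ be in the same class, and let $Y$ be any class. We claim that $\phi(v)=M_{uv}-M_{u'v}$ is constant on $Y$ with at most eight exceptions. Otherwise we can greedily choose five disjoint pairs $v_i,v_i'\in Y$ with $\phi(v_i)>\phi(v_i')$. Then
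\[
Q\Bigl(2(u-u')+\sum_{i=1}^5(v_i-v_i')\Bigr)\ge-8+20-10>0,
\]
contrary to \eqref{eq:balanced}.

\paragraph{Step 2: Subtracting a matrix of low rank}
Pick one node from each class, and split the classes into \emph{parts} according to adjacency to these nodes. By Step 1, for every node $u$ and part $P$ there is $h(u,P)\in\{0,1\}$ such that $M_{uv}=h(u,P)$ for all but at most eight nodes $v\in P$.

Split the parts into \emph{groups} according to the vector $h(u,\cdot)$. The number $g$ of groups is bounded in terms of $p$. For groups $X,Y$, let $H_{XY}=h(u,P)$, where $u\in X$ and $P\supseteq Y$. Call a group \emph{large} if it has more than $112g$ nodes.

For large groups, $H_{XX}=1$ because $X$ is a clique. Also $H_{XY}=H_{YX}$. Otherwise every pair in $X\times Y$ would be an exception for one of its ends, giving $|X||Y|\le8|X|+8|Y|$. For nodes $u\in X$ and $v\in Y$ in large groups, define
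\[
R_{uv}=H_{XY}-M_{uv}.
\]
The matrix $R$ is symmetric, with entries in $\{-1,0,1\}$ and unit diagonal. Each row has at most $8g$ nonzero entries.

\paragraph{Step 3: Finding the blocks}
Let $u,v,w$ be distinct nodes with $R_{uv},R_{uw}\ne0$, and put $x=u-R_{uv}v-R_{uw}w$. For each of the three nodes, choose four further nodes from its group, so that each new node has $R$-entry zero with the other fourteen. This can be done greedily, since at most $14\cdot8g$ nodes are ever excluded.

Let $y$ give each new node the coefficient that its original has in $x$. Then $z=4x-y$ sums to zero on each group and has $\ell_1$ norm $24$. By \eqref{eq:balanced},
\[
0\le-Q(z)=z^TRz=16\,x^TRx+12=32R_{uv}R_{uw}R_{vw}-4.
\]
Hence $R_{vw}=R_{uv}R_{uw}$. It follows that $R_{uv}\ne0$ defines an equivalence relation. Its classes are the blocks. Fix a node $u$ in each block, and give each node $v$ of that block the sign $R_{uv}$. Within a block, $R_{vw}$ is the product of the signs of $v$ and $w$.

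At most $112g^2$ nodes lie outside the large groups. Give each of them its own type and block, with sign zero. The type of any other node records its group, its sign, and its adjacencies to these few nodes. Extending $H$ by those adjacencies gives \eqref{eq:structure}. Every step can be carried out in polynomial time.
\end{proof}

We return to $A=2M-J$, and put $K=2H-J$. For a cluster $C$, let $x(C)$ count its nodes by type. For a block $\beta$, let $\sigma_\beta(C)$ be the sum of the signs in $C\cap\beta$. Then
\begin{equation}\label{eq:blockvalue}
Q(\one_C)=x(C)^TK\,x(C)-2\sum_\beta\sigma_\beta(C)^2.
\end{equation}
There can be many blocks and many clusters, but boundedly many of them account for all nonzero terms in the last sum.

\begin{lemma}\label{lem:cover}
Suppose there are $t$ types. For every optimal clustering there is a set of fewer than $16t^3$ clusters and blocks that contains $C$ or $\beta$ whenever $\sigma_\beta(C)\ne0$.
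\end{lemma}

\begin{proof}
Form the bipartite graph with an edge $(C,\beta)$ whenever $\sigma_\beta(C)\ne0$. Label the edge with a type $\tau$ that occurs in $C\cap\beta$ and satisfies $s_\tau\sigma_\beta(C)>0$. Such a type has $K_{\tau\tau}=1$, because the diagonal of $A$ is $-1$.

First, two clusters and three blocks cannot span six edges with one label $\tau$. Nodes with the same type and block are twins. Taking one node of type $\tau$ from each of the six intersections would therefore give twin triples in the two clusters, with $Q=9-6>0$. This violates the twin rule.

Second, if $(C,\beta)$ and $(C',\beta')$ are disjoint edges with one label $\tau$, then $(C,\beta')$ or $(C',\beta)$ is an edge. Otherwise, take $u\in C\cap\beta$ and $v\in C'\cap\beta'$ of type $\tau$. The changes from moving $u$ to $C'$ and from moving $v$ to $C$ add up to
\[
2\ip{u-v}{\one_{C'}-\one_C}-4=4s_\tau\bigl(\sigma_\beta(C)+\sigma_{\beta'}(C')\bigr)-4>0,
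\]
contrary to optimality.

Suppose there is a matching with $16t^3$ edges. Then $m=16t^2$ of them share a label. By the second observation, their ends span at least $m^2/2$ edges, and at least $m^2/(2t)$ of these share a label. In that label the $m$ blocks have average degree at least $8t$. Counting pairs of clusters with a common block, and using convexity and the first observation, gives
\[
m\binom{8t}2\le2\binom m2,
\]
which is false. K\"onig's theorem now gives the required vertex cover.
\end{proof}

\subsection{Low-Rank Matrices}
If $A$ has rank $d$ and integer entries in $[-W,W]$, then each row is determined by its entries in $d$ fixed columns. So $A$ has $t\le(2W+1)^d$ distinct rows, which we take as types. Write $A_{uv}=K_{\tau(u)\tau(v)}$. A cluster with count vector $x\in\Z_{\ge0}^t$ has value $x^TKx$. Here the diagonal may have either sign.

\begin{lemma}\label{lem:small}
Let $\Delta=(tW)^t$. In some optimal clustering, all but at most $(W+2)^t$ clusters satisfy $\norm x_\infty\le2t^2W\Delta^2$.
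\end{lemma}

\begin{proof}
Take an optimal clustering with as many nonempty clusters as possible. Suppose clusters $x,x'$ have the same support $I$. Moving one node of type $i\in I$ in either direction does not help, so \eqref{eq:move} gives $|(Kx)_i-(Kx')_i|\le W$. Hence the pair $(I,(Kx)_I)$ takes at most $\sum_I(W+1)^{|I|}=(W+2)^t$ values.

It suffices to bound a cluster $x$ that shares this pair with another cluster $x'$. Merging them does not help, so
\[
x^TKx=x^TKx'\le0.
\]
Removing one node does not help, so $(Kx)_i\ge K_{ii}\ge-W$ for $i\in I$. Restrict all vectors and $K$ to $I$. Then $x$ lies in the polyhedron $\{y\ge0:Ky\ge-W\one\}$. By Carath\'eodory's theorem and Cramer's rule,
\[
x=x_0+\sum_{i=1}^t\lambda_ir_i,\qquad\lambda_i\ge0,
\]
where $0\le x_0\le\Delta\one$, and each $r_i$ is an integer vector with $0\le r_i\le\Delta\one$ and $Kr_i\ge0$. Discard any term with $r_i=0$. We may assume $\norm x_\infty>\Delta$.

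We have $r_i^TKx\ge0$ for every $i$. If $\lambda_i\ge1$, then $r_i$ can be split off from $x$. By our choice of clustering this strictly lowers the value, so $r_i^TK(x-r_i)\ge1$. Since $r_i^TKr_i\ge0$, it follows that $r_i^TKx\ge1$. Therefore
\[
0\ge x^TKx\ge-tW\Delta+\sum_{i:\lambda_i\ge1}\lambda_i.
\]
Every $\lambda_i$ is at most $tW\Delta$, and $\norm x_\infty\le\Delta+t^2W\Delta^2$.
\end{proof}

\subsection{Hardness}
The next theorem shows that we cannot drop the bound on the weights, allow an arbitrary diagonal, or count negative eigenvalues in place of positive ones. Its third part uses the idea of the packing reduction for cographs by Lafond, L\'opez S\'anchez, and Luo~\cite{LLL}.

\begin{theorem}\label{thm:np}
Correlation clustering is NP-hard for each of the following classes:
\begin{enumerate}
\item integer matrices of rank at most $23$, with unit diagonal and polynomially bounded entries;
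\item negative semidefinite matrices with integer entries in $[-64,1]$;
\item $\pm1$ matrices with unit diagonal and at most one negative eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
Partitioning a graph of maximum degree four into cliques that contain as many edges as possible is NP-hard~\cite{KU}. Take such a graph, with nodes $1,\dots,n$.

For the first part, let $f_u(x)=\prod_w(x-w)^2$, where $w$ ranges over $u$ and its neighbors. Set $A_{uv}=1-3f_u(v)-3f_v(u)$. The polynomials have degree at most ten, so the rank is at most $1+11+11$. The entries equal $1$ on edges and on the diagonal, and are at most $-5$ elsewhere. A node that is clustered with a non-neighbor gains by leaving, so all optimal clusters are cliques.

For the second part, use weight $1$ on edges, $-5$ at distance two, and $0$ on other pairs. Off-diagonal absolute row sums are at most $4+12\cdot5=64$, so diagonal $-64$ makes $A$ negative semidefinite. An optimal cluster has no pair at distance two. Its connected components are therefore cliques, and they can be separated without loss.

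For the third part we use 3-Partition, which is strongly NP-hard~\cite{GJ}. We must decide whether positive integers $a_i$ of total $mB$ can be divided into $m$ sets of sum $B$. Form the list consisting of the numbers $(2m+1)a_i$ and $m$ copies of $1-(2m+1)B$. Replace each number $h$ by a group of $|h|$ nodes with the sign of $h$, and set
\[
A_{uv}=2\,[u,v\text{ in the same group}]-s_us_v.
\]
This matrix has the required form, and optimal clusterings keep groups intact. They therefore minimize the sum of the squares of the cluster sums of the list. A cluster with $j$ negative numbers has sum congruent to $j$ modulo $2m+1$, so its sum has absolute value at least $j$. The sum of squares is thus at least $m$. Equality holds exactly when every cluster has one negative number and its $a_i$ add up to $B$.
\end{proof}

\begin{theorem}\label{thm:w1}
Correlation clustering is W[1]-hard in the number of positive eigenvalues, both for $\{-1,0,1\}$ matrices with zero diagonal and for $\pm1$ matrices.
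\end{theorem}

\begin{proof}
We reduce from Multicolored Clique, which is W[1]-hard in the number of colors~\cite{PA}.

\paragraph{Step 1: A linear system}
Number the vertices $0,\dots,n-1$ and give $v$ the label $v+2nv^2$. The sum of two labels determines the pair, and is less than $N=4n^3$. For each color $i$, introduce a variable $X_i$ whose domain consists of the labels of that color. For each pair of colors, introduce $X_{ij}$, whose domain consists of the label sums of the edges between them. A multicolored clique exists exactly when the equations $X_i+X_j-X_{ij}=0$ have a solution in the domains.

Write the system as $EX=0$, and let $\nu$ be the number of variables. The matrix $L=2E^TE$ is positive semidefinite, with even diagonal and off-diagonal entries in $\{0,\pm2\}$.

\paragraph{Step 2: Making the coefficients $\pm1$}
Let $r$ be the least power of two with $r>\nu(\sqrt{2r}+2)$. Take the Kronecker product of a Hadamard matrix of order $r/2$ with $\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)$. It has norm $\sqrt{2r}$, and all row and column sums are zero. Its entries of either sign form a regular bipartite graph. By flipping a perfect matching of such entries, we can make all row and column sums $2$, or all $-2$, while keeping the norm at most $\sqrt{2r}+2$.

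Build a symmetric matrix $P$ from $\nu\times\nu$ submatrices of order $r$. In position $(a,a)$ put $(r+L_{aa})I-J$. In position $(a,b)$, for $a<b$, put one of the matrices above with row and column sums $L_{ab}$. On vectors that are constant on each of the $\nu$ index sets, $P$ acts as $L$. On their orthogonal complement, $P$ is positive definite by the choice of $r$.

Give each index $\tau$ of $P$ the domain $D_\tau$ of its variable. Then a clique exists exactly when
\[
f(X)=-X^TPX+2\sum_\tau[X_\tau\in D_\tau]
\]
has maximum $2\nu r$ on $\{-N,\dots,N\}^{\nu r}$.

Let $K$ agree with $-P$ off the diagonal and have unit diagonal. It is a $\pm1$ matrix, and
\[
f(X)=X^TKX+\sum_\tau g_\tau(X_\tau),\qquad g_\tau(x)=-(P_{\tau\tau}+1)x^2+2[x\in D_\tau].
\]
The number $P_{\tau\tau}+1$ is even and at least two. So the increments $h_{\tau i}=g_\tau(i)-g_\tau(i-1)$, for $-N<i\le N$, are even and nonincreasing in $i$. Let $h\ge0$ be the largest of all these increments.

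\paragraph{Step 3: The clustering instance}
Fix $\omega\in\{1,2\}$. For each pair $(\tau,i)$, make a block consisting of one \emph{selector} of type $\tau$ and $(h-h_{\tau i})/\omega$ \emph{helpers} of a new type, \emph{left}. Let $c$ be the number of helpers, let $m$ be the number of nodes so far, and put $\Lambda=2m+h+1$. Add $\Lambda$ further left nodes and $\Lambda+c-h$ nodes of a new type, \emph{right}, each in its own block.

Extend $K$ to the new types by ones, except that $K_{\mathrm{left},\mathrm{right}}=-1$. Set
\[
A_{uv}=K_{\tau(u)\tau(v)}-\omega\,[u,v\text{ in the same block}].
\]
This matrix has at most $\nu r+2$ positive eigenvalues. The choices $\omega=1,2$ give the two classes in the theorem.

In an optimal clustering, the $\Lambda$ added left nodes are together by the twin rule, and so are the right nodes. These two sets are in different clusters, since otherwise splitting off the right nodes helps. Because $\Lambda>2m$, single-node moves show that every helper is in the left cluster and every selector is in one of the two clusters.

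Suppose $N+X_\tau$ selectors of type $\tau$ go left. The total weight of the selector pairs that are together is $X^TKX$ plus a constant. The weight from selector $(\tau,i)$ to all left nodes exceeds its weight to all right nodes by $h_{\tau i}$. The best choice of $N+X_\tau$ selectors therefore adds $g_\tau(X_\tau)-g_\tau(-N)$. So the optimal total weight inside clusters is $\max f$ plus a known constant. The instance has size polynomial in $n$ and $\nu$.
\end{proof}

\section{Algorithms}
We now turn the three structural results into exact algorithms.

\subsection{Graphs with Bounded Weights}
Once the number of clusters is bounded, we can search a grid in the positive eigenspace and handle the negative eigenspace by convex programming. This is the method of Vavasis~\cite{Vav} for approximating indefinite quadratic programs. Here rounding makes it exact.

\begin{theorem}\label{thm:weighted}
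Fix $p$ and $W$. Correlation clustering can be solved in polynomial time for symmetric matrices with integer entries in $[-W,W]$, a nonnegative diagonal, and at most $p$ positive eigenvalues.
\end{theorem}

\begin{proof}
Let $k=k(p,W)$ and $\epsilon=1/(4n)$, and let $A_+$ be the positive part of the spectral decomposition of $A$. An approximate eigendecomposition gives, in polynomial time, a rational $p\times n$ matrix $F$ with $\norm{F^TF-A_+}\le\epsilon$. Then $B=F^TF-A+\epsilon I$ is positive semidefinite. For $y\in\R^p$, define the concave quadratic
\[
Q_y(x)=2y^TFx-\norm y^2-x^TBx.
\]
It satisfies
\begin{equation}\label{eq:gap}
Q(x)-Q_y(x)=\norm{Fx-y}^2+\epsilon\norm x^2\ge0.
\end{equation}
Let $Y$ be the grid of spacing $1/(kp)$ in $[-2nW,2nW]^p$, and run Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{Exact clustering with few positive eigenvalues}\label{alg}
\begin{algorithmic}
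\FOR{$(y_1,\dots,y_k)\in Y^k$}
\STATE Maximize $\sum_jQ_{y_j}(x_j)$ over fractional clusterings $x_1,\dots,x_k$
\ENDFOR
\STATE Take the fractional clustering that attained the largest maximum
\STATE Round it by conditional expectations in \eqref{eq:round}, and output the result
\end{algorithmic}
\end{algorithm}

There are $O(n^{pk})$ iterations. Each solves a convex quadratic program, which takes polynomial time~\cite{KTK}.

By Theorem~\ref{thm:few}, there is an optimal clustering with indicator vectors $x_1,\dots,x_k$, some possibly zero. Since $\norm{Fx_j}^2\le n(nW+1)$, there is $y_j\in Y$ with $\norm{Fx_j-y_j}^2\le1/(4k)$. For these choices, the gaps in \eqref{eq:gap} add up to at most $1/4+\epsilon n=1/2$. So the selected fractional clustering has value at least $\mathrm{OPT}-1/2$. Rounding does not lower the value and makes it an integer. The output is therefore optimal.
\end{proof}

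\subsection{Complete Unweighted Graphs}
\begin{theorem}\label{thm:unweighted}
For fixed $p$, cluster editing can be solved in polynomial time on graphs whose adjacency matrix has at most $p$ positive eigenvalues.
\end{theorem}

\begin{proof}
Compute the representation of Theorem~\ref{thm:structure}, with $t$ types, and let $k=16t^3$. Try every set of at most $k$ blocks. Give the nodes of each chosen block new types, recording the block and the old type, with sign zero. Absorb the term for that block into $K$. Formula \eqref{eq:blockvalue} remains valid, with $t'\le t(k+1)$ types.

By Lemma~\ref{lem:cover}, for some choice there is an optimal clustering made of $k$ \emph{special} clusters, possibly empty, and other clusters in which every $\sigma_\beta$ is zero. Each of the latter is a disjoint union of \emph{units}. A unit is either one node of sign zero, or two nodes of opposite nonzero signs from one block. Its \emph{kind} is the list of the types of its nodes, so there are at most $(t')^2$ kinds.

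The value of a union of disjoint units depends only on the vector $y$ that counts them by kind. Call this value $\phi(y)$. The best value $\Phi(y)$ of a clustering of these units satisfies $\Phi(0)=0$ and
\[
\Phi(y)=\max\{\phi(y')+\Phi(y-y'):\ 0\le y'\le y,\ y'\ne0\}.
\]
We tabulate $\Phi$ in polynomial time.

Now process the blocks one at a time, dividing each among the special clusters and a collection of units. A state consists of the type counts $x_1,\dots,x_k$ of the special clusters and the unit counts $y$ so far. For each state, store the least accumulated penalty $2\sum_{j,\beta}\sigma_\beta(C_j)^2$. A division of one block is described by the same counts, and they determine its penalty. So there are $n^{O(kt'+(t')^2)}$ states and transitions.

At the end, maximize $\sum_jx_j^TKx_j+\Phi(y)$ minus the stored penalty. Every candidate is the value of an actual clustering, which backtracking recovers. For the correct choice of blocks, the best candidate is optimal.
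\end{proof}

The same representation applies to modularity, whose connection with low-rank correlation clustering was observed in~\cite{VWG}.

\begin{corollary}
For fixed $p$, a partition of maximum modularity can be found in polynomial time on graphs with at most $p$ positive eigenvalues.
\end{corollary}

\begin{proof}
For a graph with $m\ge1$ edges and degree vector $w$, modularity is proportional to \eqref{eq:value} with $A=M-ww^T/(2m)$. This matrix has at most $p$ positive eigenvalues, and $A\one=0$.

It is known that $p+1$ clusters then suffice~\cite{New,FT}. Indeed, take an optimal partition with the least number $k$ of clusters. The matrix of products $\ip{\one_C}{\one_{C'}}$ has negative off-diagonal entries and zero row sums. It is the Laplacian of a connected weighted graph, so it has $k-1$ positive eigenvalues, and $k-1\le p$.

Run the dynamic program over blocks with $p+1$ special clusters and no units, and also record the total degree of each cluster. Nodes with the same type and block have the same degree, so these totals can be updated from the counts.
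\end{proof}

\subsection{Low-Rank Matrices}
We use the following theorem of Lokshtanov~\cite{Lok}. An integer quadratic form in $N$ integer variables can be optimized subject to integer linear inequalities in time $g(N,\alpha)L^{O(1)}$. Here $L$ is the input length, and $\alpha$ bounds the absolute values of the entries of the form and of the constraint matrix. The right-hand sides are unrestricted.

\begin{theorem}\label{thm:fpt}
For a computable function $f$, correlation clustering can be solved in time $f(d,W)\,n^2$ for symmetric matrices of rank $d$ with integer entries in $[-W,W]$. In particular, cluster editing is fixed-parameter tractable in neighborhood diversity.
\end{theorem}

\begin{proof}
Find the $t$ distinct rows, and let $b$ list their multiplicities. Let $\mathcal S$ be the set of nonzero vectors in $\{0,\dots,2t^2W\Delta^2\}^t$. Introduce $(W+2)^t$ vectors $y_j\in\Z_{\ge0}^t$ and an integer $m_x\ge0$ for each $x\in\mathcal S$. By Lemma~\ref{lem:small}, the optimal value is
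\[
\max\Bigl\{\sum_jy_j^TKy_j+\sum_{x\in\mathcal S}(x^TKx)\,m_x\ :\ \sum_jy_j+\sum_{x\in\mathcal S}m_x\,x=b\Bigr\}.
\]
An extra variable fixed to one makes the objective a quadratic form. The number of variables and all coefficients other than $b$ are bounded in terms of $d$ and $W$. The entries of $b$ have $O(\log n)$ bits, so Lokshtanov's theorem gives the running time.

A graph has neighborhood diversity at most $t$ if its nodes form $t$ cliques and independent sets, with all edges or no edges between any two of them. Put $+1$ on the diagonal in the cliques and $-1$ in the independent sets. The resulting $\pm1$ weight matrix has rank at most $t$.
\end{proof}

\section{Related Work}
The closest work is that of Veldt, Wirth, and Gleich~\cite{VWG}. We follow their plan of first bounding the number of clusters and then searching a space of low dimension. Their theorem allows arbitrary weights, so ours does not contain it. The first part of Theorem~\ref{thm:np} shows that a common generalization to arbitrary weights and few positive eigenvalues is NP-hard, even with a unit diagonal.

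For two clusters, fixed-rank positive semidefinite instances were solved by Ferrez, Fukuda, and Liebling~\cite{FFL}. That problem was recently proved W[1]-hard in the rank; see Das et al.~\cite{Das} and the concurrent work cited there. Bai, Fomin, and Xu~\cite{BFX} proved related lower bounds for $k$-means. Theorem~\ref{thm:w1} differs in using only the weights $0$ and $\pm1$, for which Theorem~\ref{thm:fpt} gives fixed-parameter tractability in the rank.

Cluster editing is NP-hard on graphs of bounded degree~\cite{KU} and on cographs~\cite{LLL}. For neighborhood diversity $t$, dynamic programming over count vectors takes time $n^{O(t)}$. We know of no earlier fixed-parameter algorithm. Meeks and Skerman~\cite{MS} used integer quadratic programming for modularity on graphs with a small vertex cover. The idea of clustering with only the positive part of the spectrum underlies Newman's heuristic for modularity~\cite{New}.

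In spectral graph theory, Smith~\cite{Smi} showed that the connected graphs with one positive eigenvalue are the complete multipartite graphs. They have the form \eqref{eq:structure} with one type. Torga\v{s}ev~\cite{Tor} showed that a graph with boundedly many negative eigenvalues has boundedly many classes of twins, and Lemma~\ref{lem:test} is in the same spirit. Removing a low-rank part by averaging over large cliques, as in Theorem~\ref{thm:structure}, goes back to Hoffman's work on the least eigenvalue~\cite{Hof}.

\section{Conclusions}
For the original $\pm1$ problem, the three basic spectral parameters behave in three different ways. The problem is fixed-parameter tractable in the rank. It is polynomial for each fixed number of positive eigenvalues, but W[1]-hard in that number. It is NP-hard with one negative eigenvalue. The polynomial-time result also holds for adjacency matrices with bounded integer weights.

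Our bounds on $k(p,W)$ and $t(p)$ are very large, and the algorithms are not practical as stated. The main remaining question is how quickly the number of clusters in Theorem~\ref{thm:few} really grows with $p$ and $W$. Any better bound would directly lower the exponent of Algorithm~\ref{alg}.

\begin{thebibliography}{99}
\bibitem{BFX} T.~Bai, F.~Fomin, and X.~Xu. Exact Euclidean $k$-means: Faster in the plane, hard beyond it. arXiv:2612.26377, 2026.
\bibitem{BBC} N.~Bansal, A.~Blum, and S.~Chawla. Correlation clustering. \emph{Machine Learning}, 56:89--113, 2004.
\bibitem{PA} M.~Cygan et al. \emph{Parameterized Algorithms}. Springer, 2015.
\bibitem{Das} A.~Das et al. Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes. arXiv:2608.24865, 2026.
\bibitem{FT} D.~Fasino and F.~Tudisco. An algebraic analysis of the graph modularity. \emph{SIAM J. Matrix Anal. Appl.}, 35, 2014.
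\bibitem{FFL} J.-A.~Ferrez, K.~Fukuda, and T.~M. Liebling. Solving the fixed rank convex quadratic maximization in binary variables by a parallel zonotope construction algorithm. \emph{European J. Oper. Res.}, 166, 2005.
\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{Hof} A.~J. Hoffman. On graphs whose least eigenvalue exceeds $-1-\sqrt2$. \emph{Linear Algebra Appl.}, 16, 1977.
\bibitem{KU} C.~Komusiewicz and J.~Uhlmann. Cluster editing with locally bounded modifications. \emph{Discrete Appl. Math.}, 160, 2012.
\bibitem{KTK} M.~K. Kozlov, S.~P. Tarasov, and L.~G. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.}, 20, 1980.
\bibitem{LLL} M.~Lafond, A.~L\'opez S\'anchez, and W.~Luo. Cluster editing on cographs and related classes. arXiv:2412.12454, 2024.
\bibitem{Lok} D.~Lokshtanov. Parameterized integer quadratic programming: Variables and coefficients. arXiv:1511.00310, 2015.
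\bibitem{MS} K.~Meeks and F.~Skerman. The parameterised complexity of computing the maximum modularity of a graph. \emph{Algorithmica}, 82, 2020.
\bibitem{New} M.~E.~J. Newman. Finding community structure in networks using the eigenvectors of matrices. \emph{Phys. Rev. E}, 74:036104, 2006.
\bibitem{Smi} J.~H. Smith. Some properties of the spectrum of a graph. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970.
\bibitem{Tor} A.~Torga\v{s}ev. On graphs with a fixed number of negative eigenvalues. \emph{Discrete Math.}, 57, 1985.
\bibitem{Vav} S.~A. Vavasis. Approximation algorithms for indefinite quadratic programming. \emph{Math. Programming}, 57, 1992.
\bibitem{VWG} N.~Veldt, A.~Wirth, and D.~F. Gleich. Correlation clustering with low-rank matrices. In \emph{Proc. WWW}, 2017. arXiv:1611.07305.
\end{thebibliography}
\end{document}
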